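\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for\\ SignSGD with Federated Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In signSGD with federated voting (signSGD-FV), a server recovers the sign of each gradient coordinate from a weighted vote of unequally reliable workers. Park, Poor, and Lee proved that this method converges even when the weights match the log-likelihood ratios only up to bounded factors. Their proof combines a standard descent estimate with an exponential bound on the decoding error, and the latter rests on the Kearns--Saul inequality. We prove the same guarantee, with the same constants, without that inequality. After a common rescaling, each imperfect weight is a fraction of the ideal one, and Jensen's inequality shows that the worker keeps at least that fraction of its Bhattacharyya exponent. A termwise comparison of two logarithmic series completes the proof. The argument is self-contained and also yields a smaller error bound.
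\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ending} one bit per gradient coordinate is an inexpensive way to train a model on many devices. In signSGD with majority voting \cite{bernstein}, the workers report the signs of their stochastic gradients, and the server follows the majority. When mini-batch sizes differ, some reports deserve more trust than others. Park, Poor, and Lee \cite{ppl} therefore proposed signSGD with \textit{federated voting} (signSGD-FV), which weights each report by an estimate of its log-likelihood ratio (LLR).

Their main result is a convergence guarantee that tolerates errors in these weights. It has two parts. The first converts a bound on the sign decoding error into an $\mathcal{O}(1/\sqrt{T})$ rate \cite[Theorem 1]{ppl}. The second shows that the decoding error is exponentially small when the weights are correct up to bounded factors \cite[Theorem 3]{ppl}, which includes the case of exact weights \cite[Theorem 2]{ppl}.\footnote{Theorem numbers and comparisons refer to the March 2024 preprint. We have not examined the journal version.} The first part is a routine descent argument. The difficulty lies in the second, for which \cite{ppl} quotes the Kearns--Saul inequality \cite{ks},
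\begin{align}
(1-p)e^{-sp}+pe^{s(1-p)}\le\exp\left(\frac{1-2p}{4\ln\frac{1-p}{p}}\,s^2\right), \label{eq:ks}
\end{align}
valid for $0<p<1$ and $s\in\mathbb{R}$ (by continuity at $p=\frac12$).

In this paper, we prove both parts from first principles and make no use of \eqref{eq:ks}. A vote is unchanged when all weights are divided by the same positive number, so we may arrange that no weight is overestimated. Scaling an ideal weight by $r\le1$ then raises the corresponding likelihood ratio to the power $r$. This is a concave operation, and Jensen's inequality controls it.

\subsection{Related Works}

{\bf Sign-based optimization:}
Bounding the progress of a sign step by the probability of a wrong sign is the method of Bernstein et al.\ \cite{bernstein}; see also \cite{safaryan}. The form for an arbitrary decoder appears in \cite{ppl} and in the companion paper \cite{pl}, which also states the error bound for imperfect weights.

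{\bf Weighted majority voting:}
LLR weights are optimal for independent voters \cite{np}. For these weights, Berend and Kontorovich \cite{bk} derived from \eqref{eq:ks} the bound that reappears as \cite[Theorem 2]{ppl}. The classical Bhattacharyya bound gives a shorter route, used by Gao, Lu, and Zhou \cite{glz} and by Kontorovich and Avital \cite{ka}. As reported in \cite{ka}, Manino, Tran-Thanh, and Jennings \cite{manino} showed that it sharpens the bound of \cite{bk}. The case of exact weights below is thus known, and these works are the closest to ours in method. Estimated LLR weights are handled in \cite{bk,glz} through their total additive error, which does not give the multiplicative guarantee of \cite{ppl} (see Sec.~\ref{sec:compare}).

{\bf The Kearns--Saul inequality:}
A proof of \eqref{eq:ks} was sketched in \cite{ks}. Complete proofs use a substitution that turns a second derivative into a perfect square \cite{bkmass}, a transportation argument \cite{rs}, or an analysis of inflection points \cite{schlemm}. It can also be deduced from the concavity of $u\mapsto\ln\cosh\sqrt{u}$, which underlies the variational bound of \cite{jj}.

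\subsection{Contributions}

\begin{itemize}
\item We give a short proof of the decoding error bound for imperfect weights. The step that replaces \eqref{eq:ks} is $\mathbb{E}[W^r]\le(\mathbb{E}[W])^r$, applied with a separate $r$ for each worker. This form of Jensen's inequality is familiar from Gallager's coding bound \cite{gallager}; we have not seen it used for the present purpose. We also include the descent part, whose proof is only a rearrangement of the known one.

\item The same proof bounds the error by a power of the product of the workers' Bhattacharyya parameters. The resulting exponent is at least that of \cite{ppl}, and their ratio tends to two as the workers become reliable. A convergence rate in terms of mini-batch sizes follows directly.
\end{itemize}

\section{Preliminaries}

This section fixes the model, following the notation of \cite{ppl}.

{\bf Local signs:}
A server and $M$ workers minimize a differentiable function $f:\mathbb{R}^N\to\mathbb{R}$ from a fixed starting point $\mathbf{x}^1$. At iteration $t\in[T]$, write $f^t=f(\mathbf{x}^t)$ and $\bar{\mathbf{g}}^t=\nabla f(\mathbf{x}^t)$. Worker $m$ forms a stochastic gradient $\mathbf{g}_m^t$ from a mini-batch of size $B_m$. The true and reported signs of coordinate $n$ are
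\begin{align}
U_n^t={\sf sign}(\bar g_n^t),\qquad Y_{m,n}^t={\sf sign}(g_{m,n}^t),
\end{align}
where ${\sf sign}(0)=+1$.

{\bf Channel model:}
Let $\mathbb{P}_t$ and $\mathbb{E}_t$ denote probability and expectation given the history before the mini-batches of iteration $t$ are drawn. Under $\mathbb{P}_t$ the workers are independent. Their cross-over probabilities and LLR weights are
\begin{align}
p_{m,n}^t=\mathbb{P}_t\left[Y_{m,n}^t\ne U_n^t\right],\qquad
w_{m,n}^t=\ln\frac{1-p_{m,n}^t}{p_{m,n}^t}.
\end{align}
We do not require $p_{m,n}^t<\frac12$.

{\bf Aggregation and update:}
The server decodes a vector $\hat{\mathbf{U}}^t\in\{-1,+1\}^N$, and the model moves to
\begin{align}
\mathbf{x}^{t+1}=\mathbf{x}^t-\delta\,\hat{\mathbf{U}}^t. \label{eq:update}
\end{align}
SignSGD-FV uses the weighted majority vote (WMV)
\begin{align}
\hat U_n^t={\sf sign}\left(\sum_{m=1}^M\hat w_{m,n}^tY_{m,n}^t\right), \label{eq:wmv}
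\end{align}
where the weights $\hat w_{m,n}^t$ are determined by the history.

\section{Convergence Rate Analysis}

We state the two parts of the guarantee, combine them, and then compare the proof with the earlier ones.

\subsection{Assumptions}

The assumptions are those of \cite{ppl}, in the form in which they are used there.

\begin{assumption}[Lower bound]\label{ass:1}
There is an $f^\star\in\mathbb{R}$ with $f\ge f^\star$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:2}
There is an $\mathbf{L}\in[0,\infty)^N$ such that, for all $\mathbf{x}$ and $\mathbf{y}$,
\begin{align*}
f(\mathbf{y})\le f(\mathbf{x})+\langle\nabla f(\mathbf{x}),\mathbf{y}-\mathbf{x}\rangle+\sum_{n=1}^N\frac{L_n}{2}(y_n-x_n)^2.
\end{align*}
\end{assumption}

We take $f^1>f^\star$ and $\mathbf{L}\ne\mathbf{0}$, since otherwise $\mathbf{x}^1$ is already a minimizer.

\begin{assumption}[Mini-batch noise]\label{ass:3}
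There is a $\sigma>0$ such that $\mathbb{E}_t[(g_{m,n}^t-\bar g_n^t)^2]\le\sigma^2(\bar g_n^t)^2/B_m$ for all $m,n,t$.
\end{assumption}

This assumption is needed only in Corollary~\ref{cor:1}(ii).

\begin{assumption}[Weight accuracy]\label{ass:4}
There are constants $0\le\delta_{\sf min}<1$ and $\delta_{\sf max}\ge0$ such that, for all $m,n,t$,
\begin{align*}
\hat w_{m,n}^t=\theta_{m,n}^tw_{m,n}^t,\qquad 1-\delta_{\sf min}\le\theta_{m,n}^t\le1+\delta_{\sf max}.
\end{align*}
\end{assumption}

As in \cite{ppl}, this is a hypothesis on the weights in use at every iteration, and we do not derive it from a particular estimator. We write
\begin{align}
\rho=\frac{1-\delta_{\sf min}}{1+\delta_{\sf max}}\in(0,1].
\end{align}
Two boundary cases can be set aside. If $\delta_{\sf min}\ge1$, the error bound of \cite{ppl} is at least one and holds trivially. If some $p_{m,n}^t\in\{0,1\}$, that worker casts an infinite weighted vote for the true sign, and the decoding error is zero. We therefore assume $0<p_{m,n}^t<1$ when bounding this error.

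\subsection{Convergence for an Arbitrary Decoder}

The first part is \cite[Theorem 1]{ppl}.

\begin{theorem}[Convergence rate]\label{thm:1}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Consider any decoder that satisfies $\mathbb{P}[\hat U_n^t\ne U_n^t\mid\mathbf{x}^t]\le P_{\sf E}^{\sf max}<\frac12$ almost surely for all $n$ and $t$. Then the update \eqref{eq:update} with $\delta=\sqrt{\frac{2(f^1-f^\star)}{T\lVert\mathbf{L}\rVert_1}}$ gives
\begin{align}
\mathbb{E}\left[\frac1T\sum_{t=1}^T\lVert\bar{\mathbf{g}}^t\rVert_1\right]
\le\frac{1}{1-2P_{\sf E}^{\sf max}}\sqrt{\frac{2(f^1-f^\star)\lVert\mathbf{L}\rVert_1}{T}}. \label{eq:rate}
\end{align}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:1}.
\end{proof}

\begin{remark}[Conditioning]
The conditioning on $\mathbf{x}^t$ is implicit in the statement in \cite{ppl} and is used in its proof. It cannot be dropped. Take $M=N=1$, $\hat U=Y$, $f(x)=x^2/2$, and $x^1=1$, so that $\delta=T^{-1/2}$. Let the report be wrong with probability $0$, $\frac14$, or $\frac34$ according as $x<1$, $x=1$, or $x>1$. No error follows a correct first step, so every unconditional error probability is at most $\frac14$. By the gambler's ruin formula, all later iterates exceed $1$ with probability at least $\frac14\cdot\frac23$. The unconditional version of \eqref{eq:rate} would thus give $\frac16\le2/\sqrt T$, which fails for $T>144$.
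\end{remark}

\subsection{Decoding Error Bound with Imperfect Weights}

For a fixed coordinate and iteration, define the Bhattacharyya parameters and the error exponent of \cite{ppl} by
\begin{align}
\beta_m&=2\sqrt{p_{m,n}^t(1-p_{m,n}^t)},\\
\gamma^{\sf WMV}&=\frac1{2M}\sum_{m=1}^M\left(\frac12-p_{m,n}^t\right)w_{m,n}^t.
\end{align}

\begin{theorem}[WMV decoding error]\label{thm:2}
Under Assumption~\ref{ass:4}, the decoder \eqref{eq:wmv}, with any rule for ties, satisfies
\begin{align}
\mathbb{P}_t\left[\hat U_n^t\ne U_n^t\right]\le\prod_{m=1}^M\beta_m^{\rho}\le\exp\left(-\rho M\gamma^{\sf WMV}\right). \label{eq:error}
\end{align}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:2}.
\end{proof}

The outer inequality in \eqref{eq:error} is \cite[Theorem 3]{ppl}, and its case $\rho=1$ is \cite[Theorem 2]{ppl}. The middle term is sharper. As a worker's cross-over probability $p$ tends to zero, its contribution to the exponent grows like $\frac\rho2\ln\frac1p$ in the middle term and like $\frac\rho4\ln\frac1p$ in the last. The two theorems together give the guarantee for the algorithm.

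\begin{corollary}[Convergence of signSGD-FV]\label{cor:1}
Let Assumptions~\ref{ass:1}, \ref{ass:2}, and~\ref{ass:4} hold, and take $\delta$ as in Theorem~\ref{thm:1}. Then signSGD-FV satisfies \eqref{eq:rate} with either of the following values, provided that the value is below $\frac12$:
\begin{itemize}
\item[(i)] $P_{\sf E}^{\sf max}=e^{-\rho M\gamma_0}$, if $\gamma^{\sf WMV}\ge\gamma_0$ almost surely for all $n$ and $t$;
\item[(ii)] $P_{\sf E}^{\sf max}=\left(2\sigma/\sqrt{B_{\sf GM}}\right)^{\rho M}$, if Assumption~\ref{ass:3} holds, where $B_{\sf GM}=(\prod_mB_m)^{1/M}$.
\end{itemize}
\end{corollary}

\begin{proof}
The proof is in Appendix~\ref{app:3}.
\end{proof}

The role of the geometric mean $B_{\sf GM}$ was identified in \cite[Corollary 2]{ppl}, for exact weights and cross-over probabilities below $\frac14$. Part (ii) needs neither restriction.

\subsection{Comparison with the Existing Proofs}\label{sec:compare}

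The proof in \cite{ppl}, like that in \cite{bk}, centers the votes and applies a Chernoff bound with a free parameter. It then invokes \eqref{eq:ks}, bounds the quadratic term using $\delta_{\sf max}$, optimizes the parameter, and bounds the result using $\delta_{\sf min}$. Because the estimated weights vary freely within their intervals, it needs \eqref{eq:ks} as an inequality in two variables. A self-contained version must add a proof of that inequality to all of these steps.

Appendix~\ref{app:2} has no centering, sub-Gaussian estimate, or optimization. Jensen's inequality removes the estimation errors first, and the expectation that remains is computed exactly. What is left is the one-variable inequality
\begin{align}
-2\ln\left(2\sqrt{p(1-p)}\right)\ge\left(\frac12-p\right)\ln\frac{1-p}{p}. \label{eq:scalar}
\end{align}
This corresponds to the single point $s=\ln\frac{1-p}{p}$ of \eqref{eq:ks}, and we obtain it directly from $k\le2k-1$.

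The known Bhattacharyya argument does not suffice by itself. Treating the weight errors additively, as in \cite{glz}, gives the bound $\prod_m\beta_me^{|\hat w_m-w_m|/2}$. Since $\beta_m=1/\cosh(w_m/2)\ge e^{-w_m^2/8}$, this bound is at least one when $|\hat w_m-w_m|=\eta|w_m|$ and $|w_m|\le4\eta$ for all $m$, however small $\eta$ is and however many workers there are.

\begin{remark}[The remaining inequality is necessary]
Take $M=2k+1$ workers with exact weights and a common cross-over probability $p<\frac12$. The error probability is at least $\binom{2k+1}{k+1}p^{k+1}(1-p)^k$, whose $M$th root tends to $2\sqrt{p(1-p)}$. Hence the bound of \cite{ppl} itself implies \eqref{eq:scalar}. Beyond the inequalities of Markov and Jensen, our proof of Theorem~\ref{thm:2} thus uses only an estimate that every proof must yield.
\end{remark}

\section{Conclusion}

We have proved the convergence guarantee of signSGD-FV with its original constants and without the Kearns--Saul inequality. The tolerance to imperfect weights comes from concavity: a worker that receives a fraction of its ideal weight retains at least that fraction of its Bhattacharyya exponent. The analysis leaves open when the online estimator of \cite{ppl} satisfies Assumption~\ref{ass:4}.

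\appendices

\section{Proof of Theorem \ref{thm:1}}\label{app:1}

\begin{proof}
Every coordinate moves by exactly $\delta$, so Assumption~\ref{ass:2} gives
\begin{align}
\delta\langle\bar{\mathbf{g}}^t,\hat{\mathbf{U}}^t\rangle\le f^t-f^{t+1}+\frac{\delta^2}{2}\lVert\mathbf{L}\rVert_1.
\end{align}
Sum over $t$ and use $f^{T+1}\ge f^\star$. On every sample path,
\begin{align}
\frac1T\sum_{t=1}^T\langle\bar{\mathbf{g}}^t,\hat{\mathbf{U}}^t\rangle
&\le\frac{f^1-f^\star}{\delta T}+\frac\delta2\lVert\mathbf{L}\rVert_1\nonumber\\
&=\sqrt{\frac{2(f^1-f^\star)\lVert\mathbf{L}\rVert_1}{T}}. \label{eq:path}
\end{align}
The product $\bar g_n^t\hat U_n^t$ equals $|\bar g_n^t|$ when the decoder is right and $-|\bar g_n^t|$ when it is wrong. Therefore
\begin{align}
\mathbb{E}\left[\langle\bar{\mathbf{g}}^t,\hat{\mathbf{U}}^t\rangle\,\middle|\,\mathbf{x}^t\right]\ge(1-2P_{\sf E}^{\sf max})\lVert\bar{\mathbf{g}}^t\rVert_1,
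\end{align}
and taking expectations in \eqref{eq:path} gives \eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{app:2}

\begin{proof}
Work under $\mathbb{P}_t$, so that $U_n^t$ and the weights are constants, and omit the indices $n$ and $t$. Put
\begin{align}
W_m=e^{-w_mUY_m/2},\qquad r_m=\frac{\theta_m}{1+\delta_{\sf max}}\in[\rho,1].
\end{align}
The $W_m$ are independent, and
\begin{align*}
\mathbb{E}[W_m]=(1-p_m)\sqrt{\tfrac{p_m}{1-p_m}}+p_m\sqrt{\tfrac{1-p_m}{p_m}}=\beta_m\le1.
\end{align*}
An error requires $\sum_m\hat w_mUY_m\le0$, which is equivalent to $\prod_mW_m^{r_m}\ge1$. Hence
\begin{align}
\mathbb{P}[\hat U\ne U]\overset{(a)}{\le}\prod_m\mathbb{E}[W_m^{r_m}]\overset{(b)}{\le}\prod_m\beta_m^{r_m}\le\prod_m\beta_m^{\rho},
\end{align}
where (a) is Markov's inequality with independence, and (b) is Jensen's inequality for the concave function $u\mapsto u^{r_m}$.

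For the second inequality in \eqref{eq:error}, let $\mu_m=1-2p_m\in(-1,1)$. Then $\beta_m^2=1-\mu_m^2$ and $w_m=\ln\frac{1+\mu_m}{1-\mu_m}$, so the series of the logarithm gives
\begin{align}
-2\ln\beta_m=\sum_{k\ge1}\frac{\mu_m^{2k}}{k}\ge\sum_{k\ge1}\frac{\mu_m^{2k}}{2k-1}=\frac{\mu_mw_m}{2}.
\end{align}
The right-hand sides sum to $2M\gamma^{\sf WMV}$. Thus $\prod_m\beta_m^\rho\le\exp(-\rho M\gamma^{\sf WMV})$.
\end{proof}

\section{Proof of Corollary \ref{cor:1}}\label{app:3}

\begin{proof}
The history determines $\mathbf{x}^t$, so a constant bound on $\mathbb{P}_t[\hat U_n^t\ne U_n^t]$ also bounds $\mathbb{P}[\hat U_n^t\ne U_n^t\mid\mathbf{x}^t]$. Part (i) now follows from Theorems~\ref{thm:1} and~\ref{thm:2}.

For part (ii), suppose first that $\bar g_n^t\ne0$. A wrong report forces $|g_{m,n}^t-\bar g_n^t|\ge|\bar g_n^t|$, so Chebyshev's inequality gives $p_{m,n}^t\le\sigma^2/B_m$. If $\bar g_n^t=0$, Assumption~\ref{ass:3} gives $g_{m,n}^t=0$ almost surely, so $p_{m,n}^t=0$. In both cases $\beta_m\le2\sigma/\sqrt{B_m}$. Insert this into the first inequality of \eqref{eq:error} and apply Theorem~\ref{thm:1}.
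\end{proof}

\end{document}
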